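# A Short Convergence Proof for Linear Coordinate-Descent Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we give a short proof of the theorem of Zhang and Heusdens that the linear coordinate-descent (LiCD) algorithm minimizes a quadratic function whose matrix is walk-summable. The proof recovers their Euclidean error bound for synchronous updates from zero messages, with the same constant, and treats arbitrary initial messages at the same time. It follows the largest error at each node over a window of time. The only tools are the triangle inequality and the equality of the spectral norm and spectral radius of a symmetric matrix. For walk-summable matrices, the argument also gives convergence, with an explicit error bound, under asynchronous schedules that update every message infinitely often.

## 1 Introduction

Let $J$ be a real symmetric positive-definite matrix with unit diagonal, and let $h\in\mathbb{R}^n$. The problem

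$$\min_{x\in\mathbb{R}^n}\left(\frac12 x^\top Jx-h^\top x\right) \tag{1.1}$$

has the solution $x^*=J^{-1}h$. Message-passing algorithms look for $x^*$ by communicating only between indices $i$ and $j$ with $J_{ij}\neq0$. Write $R=I-J$ and $\bar R=[|R_{ij}|]$, and let $\rho$ be the spectral radius of $\bar R$. The matrix $J$ is called *walk-summable* when $\rho<1$.

This condition has a long history. Chazan and Miranker (1969) showed that it guarantees the convergence of asynchronous Jacobi relaxation. For the min-sum algorithm, Weiss and Freeman (2001) proved convergence under diagonal dominance, and Malioutov, Johnson, and Willsky (2006) reached all walk-summable matrices by summing over walks. Rates for min-sum have been obtained from computation trees, combined with walk sums (Zhang & Fu, 2019) or with weighted maximum norms (Moallemi & Van Roy, 2010; Zhang, Cai, & Fu, 2020).

Zhang and Heusdens (2012a) introduced the LiCD algorithm, whose messages carry one parameter where those of min-sum carry two. Their main result has two parts. Their theorem 1 states that for walk-summable $J$ and zero initial messages, the synchronous estimates satisfy

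$$\|\hat x^{(t)}-x^*\|_2\le\frac{\rho^{t+1}}{1-\rho}\,\|h\|_2. \tag{1.2}$$

Their theorem 2 states that $\hat x^{(t)}\to x^*$ for all initial messages. The first part rests on three lemmas about the infinite sets of walks that the messages represent. The second needs a further lemma on the spectral radius of a matrix indexed by directed edges. They extend the result to asynchronous updates by applying the Perron-Frobenius theorem to the entrywise absolute value of that matrix, and they leave the identification of the limit to another walk-sum argument.

We know of no other proof of equation 1.2 in the literature. Two companion papers treat a generalized algorithm. According to their abstracts, they give convergence under diagonal dominance (Zhang & Heusdens, 2012b) and under sufficiently large feedback (Zhang & Heusdens, 2012c). The usual shortcut for such results is a contraction in a weighted maximum norm. It does not directly give equation 1.2, because passing to the Euclidean norm introduces a factor that depends on the weights and the dimension.

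In this letter, we prove both parts with one argument. After rescaling, each message is an estimate of one coordinate of $x^*$. At each node we take the largest error of these estimates between times $s$ and $t$. The vector of maxima for $s+1$ is at most $\bar R$ times the vector for $s$. This inequality gives both the factor $\rho^{t+1}$ and the constant $1/(1-\rho)$. No walks, infinite series, edge-indexed matrices, or Perron-Frobenius weights are needed.

Several ingredients are known. The rescaled messages are the pairwise minimizers from which Zhang and Heusdens (2012a) derive their algorithm. In these variables, LiCD is a relaxation with overlapping blocks, akin to those of Frommer, Schwandt, and Szyld (1997). Moallemi and Van Roy (2010) likewise compare messages with reference messages built from $x^*$. Componentwise comparison with a nonnegative matrix and the counting of sweeps belong to the theory of asynchronous iterations (Chazan & Miranker, 1969; Robert, Charnay, & Musy, 1975; Baudet, 1978). Our contribution is the short derivation of the full LiCD theorem from maxima over a finite window.

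Section 2 recalls the algorithm and derives its error equations. Section 3 proves synchronous and asynchronous convergence, and section 4 concludes.

## 2 Linear Coordinate-Descent Algorithm

In this section, we first state the updating expressions and then rewrite them in terms of errors. Absolute values, maxima, and inequalities of vectors are understood componentwise. The maximum of an empty set is 0.

**2.1 Updating Expressions.** Let $N(j)=\{i:R_{ij}\ne0\}$ be the set of neighbors of node $j$. A message vector $z$ has a real entry $z_{ji}$ for every directed edge $[j,i]$ with $i\in N(j)$. Define

$$F_{ji}(z)=\frac{R_{ij}\left(a_{j\setminus i}+R_{ij}\,a_{i\setminus j}\right)}{1-R_{ij}^2},\qquad\text{where}\quad a_{j\setminus i}=h_j+\sum_{k\in N(j)\setminus i}z_{kj}. \tag{2.1}$$

The denominator is positive because it is a principal minor of $J$. The estimate of $x^*$ associated with $z$ is

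$$\hat x_j=h_j+\sum_{k\in N(j)}z_{kj}. \tag{2.2}$$

The synchronous LiCD algorithm starts from any $z^{(0)}$, iterates $z^{(t+1)}=F(z^{(t)})$, and reports the estimate $\hat x^{(t)}$ associated with $z^{(t)}$. These are equations 2.15, 2.16, and 2.27 of Zhang and Heusdens (2012a), with $R_{ij}=-J_{ij}$.

**2.2 Error Equations.** We regard $z_{ji}/R_{ij}$ as an estimate of $x_j^*$ and define the *error* of the message $z_{ji}$ by

$$e_{ji}=z_{ji}/R_{ij}-x_j^*.$$

**Lemma 1.** *Let $z$ be any message vector, with errors $e$ and estimate $\hat x$. Let $e'$ denote the errors of $z'=F(z)$. Then for every node $j$ and every directed edge $[j,i]$, respectively,*

$$\hat x_j-x_j^*=\sum_{k\in N(j)}R_{jk}\,e_{kj}, \tag{2.3}$$

$$e'_{ji}=R_{ji}\,e'_{ij}+\sum_{k\in N(j)\setminus i}R_{jk}\,e_{kj}. \tag{2.4}$$

**Proof.** Equation 2.1, written for $[j,i]$ and for $[i,j]$, gives $z'_{ji}/R_{ij}-z'_{ij}=a_{j\setminus i}$. That is,

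$$z'_{ji}/R_{ij}=h_j+z'_{ij}+\sum_{k\in N(j)\setminus i}z_{kj}.$$

Subtract $x_j^*=h_j+\sum_{k\in N(j)}R_{jk}x_k^*$ from equation 2.2 and from this identity. ∎

## 3 Convergence of the LiCD Algorithm

We treat synchronous updates first and then adapt the argument to asynchronous ones. Since $\bar R$ is symmetric, $\|\bar R\|_2=\rho$. We measure the data and the initial messages by the vector $b$ with entries

$$b_j=|h_j|+\max_{i\in N(j)}\left|z_{ji}^{(0)}/R_{ij}\right|.$$

**3.1 Synchronous Convergence.** The following statement contains theorems 1 and 2 of Zhang and Heusdens (2012a).

**Theorem 1.** *Let $J$ be walk-summable. For every initialization $z^{(0)}$ and every $t\ge0$, the synchronous LiCD algorithm satisfies*

$$\|\hat x^{(t)}-x^*\|_2\le\frac{\rho^{t+1}}{1-\rho}\,\|b\|_2. \tag{3.1}$$

*In particular, $\hat x^{(t)}\to x^*$. If $z^{(0)}=0$, then $\|b\|_2=\|h\|_2$, so equation 1.2 holds.*

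**Proof.** Fix $t$. For $s\ge0$, define $u^{(s)}\in\mathbb{R}^n$ by

$$u_j^{(s)}=\max\left\{\,|e_{ji}^{(\tau)}| : i\in N(j),\ s\le\tau\le t\,\right\}.$$

Equation 2.4 expresses an error at time $\tau\ge s+1$ through errors at times $\tau$ and $\tau-1$, one from each neighbor. Both times are at least $s$, so

$$u^{(s+1)}\le\bar R\,u^{(s)}. \tag{3.2}$$

Together with equation 2.3, this gives

$$|\hat x^{(t)}-x^*|\le\bar R\,u^{(t)}\le\bar R^{\,t+1}u^{(0)}. \tag{3.3}$$

To bound $u^{(0)}$, let $v=\max(u^{(0)},|x^*|)$. Each $v_j$ equals $|x_j^*|$, or some $|e_{ji}^{(0)}|$, or $u_j^{(1)}$. In the first two cases, $x^*=h+Rx^*$ gives $v_j\le b_j+[\bar R\,|x^*|]_j$. In the third, equation 3.2 gives $v_j\le[\bar Ru^{(0)}]_j$. Hence

$$0\le v\le b+\bar Rv. \tag{3.4}$$

Taking norms yields $\|v\|_2\le\|b\|_2+\rho\|v\|_2$, so $\|u^{(0)}\|_2\le\|v\|_2\le\|b\|_2/(1-\rho)$. Equation 3.3 now gives equation 3.1. ∎

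**Remark 1.** The messages converge as well, because $|e_{ji}^{(t)}|\le\|u^{(t)}\|_2\le\rho^t\|b\|_2/(1-\rho)$. Their limits are $z_{ji}=-J_{ij}x_j^*$.

**Remark 2.** The coefficient in equation 1.2 is the best one that depends only on $\rho$ and $t$. Fix $0<\rho<1$, and take $R_{ij}=r=\rho/(n-1)$ for all $i\ne j$, with $h=(1,\ldots,1)^\top$ and $z^{(0)}=0$. By symmetry, all messages at a given time have the same error. It starts at $-1/(1-\rho)$, and by equation 2.4 each step multiplies it by $(\rho-r)/(1-r)$. Equation 2.3 then gives

$$\|\hat x^{(t)}-x^*\|_2=\frac{\rho}{1-\rho}\left(\frac{\rho-r}{1-r}\right)^{t}\|h\|_2.$$

For fixed $t$, this coefficient tends to $\rho^{t+1}/(1-\rho)$ as $n\to\infty$.

**3.2 Asynchronous Convergence.** Suppose now that at each step $\tau\ge1$, an arbitrary set of directed edges is selected. A selected edge $[j,i]$ receives the value $z_{ji}^{(\tau)}=F_{ji}(z^{(\tau-1)})$, and the other messages keep their values. Zhang and Heusdens (2012a) analyze the case of one edge per step. We call an interval of steps a *sweep* if every directed edge is selected in it at least once.

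**Theorem 2.** *Let $J$ be walk-summable and $z^{(0)}$ arbitrary. Suppose that $0=t_0<t_1<\cdots<t_m\le t$ and that $(t_{s-1},t_s]$ is a sweep for $1\le s\le m$. Then*

$$\|\hat x^{(t)}-x^*\|_2\le\frac{\rho^{m+1}}{1-\rho}\,\|b\|_2. \tag{3.5}$$

*In particular, $\hat x^{(t)}\to x^*$ if every directed edge is selected infinitely often.*

**Proof.** Equation 2.4 involves both directions of an edge, so we keep a record of both. Whenever $[j,i]$ is selected at step $\tau$, record the error of $F_{ji}(z^{(\tau-1)})$ at node $j$ and the error of $F_{ij}(z^{(\tau-1)})$ at node $i$. Give both records the date $\tau$, whether or not the algorithm stores the second value. Also record each $e_{ji}^{(0)}$ at node $j$, with date 0.

By equation 2.4, every record at $j$ of date $\tau\ge1$ has the form $\sum_{k\in N(j)}R_{jk}\epsilon_k$. Here $\epsilon_k$ is either a record at $k$ of date $\tau$ or the error $e_{kj}^{(\tau-1)}$ of a stored message.

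Let $u_j^{(0)}$ be the largest absolute value of a record at $j$ with date in $[0,t]$. For $1\le s\le m+1$, define $u_j^{(s)}$ in the same way using dates in $(t_{s-1},t]$. Then

$$|e_{kj}^{(\tau)}|\le u_k^{(s)}\qquad\text{for } 0\le s\le m \text{ and } t_s\le\tau\le t.$$

Indeed, the error of every stored message has been recorded, and for $s\ge1$ that message was last updated after $t_{s-1}$. It follows that equation 3.2 holds for $0\le s\le m$. By equation 2.3,

$$|\hat x^{(t)}-x^*|\le\bar R\,u^{(m)}\le\bar R^{\,m+1}u^{(0)}.$$

Every record counted in $u^{(0)}$ is an initial error or is counted in $u^{(1)}$. The derivation of equation 3.4 therefore applies unchanged and gives $\|u^{(0)}\|_2\le\|b\|_2/(1-\rho)$. This proves equation 3.5. If every directed edge is selected infinitely often, we can let $m\to\infty$ as $t\to\infty$. ∎

## 4 Conclusion

For walk-summable matrices, we have derived the convergence of the LiCD algorithm from the inequality $u^{(s+1)}\le\bar Ru^{(s)}$ between maxima of errors over time windows. It gives the error bound of Zhang and Heusdens with its original constant, together with convergence from any initialization. Applied to sweeps, it also identifies the asynchronous limit and bounds the distance to it.
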